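\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{eg}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Topological entropy of interconnected systems\\ from finitely many Jacobian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many points must be examined jointly to bound the topological entropy of an interconnection of $m$ subsystems.
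A bound of Yang and Liberzon maximizes each entry of the interconnection matrix over the convex hulls of the reachable sets.
When this matrix is bounded there, it is enough to maximize over $m$ points at a time.
We prove that $m$ is optimal even for smooth time-invariant systems with bounded solutions, for all subsystem dimensions that are at least two and sum to at least five.
In our examples the entropy is positive, although any $m-1$ points jointly show a cascade of contracting subsystems.
We then study this cascade test for time-invariant systems with bounded solutions.
For scalar subsystems with additive inputs, passing it at all choices of $\lceil m/2\rceil$ points forces convergence and zero entropy, and this number is optimal for $m\ge5$.
If the points range over a product of convex sets instead of a convex hull, then $O(\sqrt{m\log m\log\log m})$ points suffice for subsystems of any dimension, but no number independent of $m$ does.
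\end{abstract}

\section{Introduction}\label{sec:intro}
Topological entropy is the exponential rate at which the trajectories of a dynamical system become distinguishable \cite{AKM,Bowen}.
In control theory, it governs the data rate needed to keep track of the state \cite{Savkin}.
Since it can rarely be computed, it is usually estimated from the system Jacobian, by means of matrix measures or Lyapunov functions \cite{BL,PM}.

For networks, one would like estimates that use only the decay rates of the subsystems and the gains between them \cite{MPPF,Liberzon}.
At each point, these numbers form the interconnection matrix of \cite{RBS}.
Yang and Liberzon \cite{YL} obtained two entropy bounds from this matrix.
The first maximizes its matrix measure, for one fixed norm, over the convex hulls of the reachable sets.
The second maximizes each entry separately and then takes the spectral abscissa.
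Both bounds combine data from all points, including gains that are never large together.
Their smallest natural variant would take the spectral abscissa at each point and maximize afterwards.
Between these extremes lies a hierarchy of candidate bounds, in which $k$ points are combined at a time.
How large must $k$ be?

The case $k=1$ is related to the Markus--Yamabe problem \cite{MY}, which asks whether an everywhere Hurwitz Jacobian forces global stability.
It does not: there are unbounded solutions in dimension three \cite{CEGHM}, and periodic solutions in dimension four \cite{BernatLlibre}.
Casta\~neda and Rebollo-Perdomo \cite{CR} recently found periodic solutions in dimension three, answering a question in \cite{Gasull}.
A second line of work looks for feedback loops in the graph of the Jacobian.
On a box, multiple nondegenerate equilibria require a positive loop at a single point \cite{Soule}, whereas the analogous statement for oscillations and negative loops fails \cite{RC}.
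These results concern one point at a time.
We are not aware of earlier work on the intermediate levels of the hierarchy.

The main objective of this paper is to find the number of points needed for an interconnection of $m$ subsystems.
In Section~\ref{sec:pre}, we define the hierarchy and a qualitative test that is harder to pass.
A time-invariant system is a \emph{$k$-point cascade} if its subsystems are contracting and the couplings present at any $k$ points, taken together, contain no feedback loop.

In Section~\ref{sec:gen}, we observe that $m$ points suffice whenever the interconnection matrix is bounded.
We then show that $m-1$ points do not, even for time-invariant $(m-1)$-point cascades with bounded solutions.
This holds for all subsystem dimensions that are at least two and sum to at least five.

In Section~\ref{sec:scalar}, we show that the number halves for time-invariant scalar subsystems with additive inputs.
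Every bounded solution of an $\lceil m/2\rceil$-point cascade of this kind converges, and for $m\ge5$ one point fewer permits positive entropy.
The proof reduces convergence to a theorem of Caccetta and H\"aggkvist \cite{CH} on short directed cycles.

In Section~\ref{sec:prod}, we replace convex hulls by products of convex sets.
The cascade test then needs only $O(\sqrt{m\log m\log\log m})$ points, by an argument that uses a theorem of Seymour \cite{Seymour}.
On the other hand, for every $k$ there is a $k$-point cascade on a whole Euclidean space that has positive entropy on an invariant cube.
It is built on digraphs that Anbalagan et al.\ \cite{AHLNVW} derived from a theorem of Haight \cite{Haight}.

The positive results of Sections~\ref{sec:scalar} and~\ref{sec:prod} concern the cascade test only.
The counterexamples apply to the spectral test as well.
Section~\ref{sec:proof} contains the proofs, apart from one estimate that is proved in the appendix, and Section~\ref{sec:end} lists open questions.

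\emph{Notations:}
We write $\alpha(M)$ for the spectral abscissa of a matrix $M$, and $M\vee M'$ for the entrywise maximum.
Inequalities between vectors or matrices are entrywise.
The convex hull of $S$ is $\co(S)$, and $\Z_n:=\Z/n\Z$.
Paths and cycles in digraphs are directed, and two opposite arcs form a cycle of length two.
Logarithms are natural.

\section{Preliminaries}\label{sec:pre}
Consider the interconnected system
\begin{equation}\label{eq:sys}
\dot x_i=f_i(t,x_1,\dots,x_m),\qquad x_i\in\R^{n_i},\quad i\in\{1,\dots,m\},\quad t\ge t_0,
\end{equation}
of total dimension $n:=n_1+\dots+n_m$.
As in \cite{YL}, the system is forward complete, $f$ is $C^1$ in $x$, and $f$ and its Jacobian are piecewise continuous in $t$, locally uniformly in $x$.
Its solutions are denoted by $\xi(t,t_0,x)$.
For time-invariant systems, we set $t_0=0$ and drop the time arguments.

\subsection{Entropy and the interconnection matrix}
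An \emph{initial set} is a compact set $K\subset\R^n$ with nonempty interior.
Let $N(\varepsilon,T)$ be the least number of solutions starting in $K$ such that every solution starting in $K$ stays at distance less than $\varepsilon$ from one of them on $[t_0,t_0+T]$.
The \emph{topological entropy} is
\[
h(f,t_0,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log N(\varepsilon,T).
\]
It does not depend on the norm.
If $M$ solutions starting in $K$ are such that any two are at least $\varepsilon$ apart at some time in $[t_0,t_0+T]$, then $N(\varepsilon/2,T)\ge M$.

Fix a norm on each $\R^{n_i}$, with matrix measure $\mu_i(M):=\lim_{s\searrow0}(\|I+sM\|-1)/s$.
The \emph{interconnection matrix} $A(t,x)=[a_{ij}(t,x)]\in\R^{m\times m}$ is given by
\[
a_{ii}:=\mu_i(\partial f_i/\partial x_i),\qquad a_{ij}:=\|\partial f_i/\partial x_j\|\quad(j\ne i),
\]
with induced norms for the off-diagonal blocks.
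It is Metzler, that is, its off-diagonal entries are nonnegative.

We assume that $A(t,v)$ is bounded over all $t\ge t_0$ and $v\in\co(\xi(t,t_0,K))$.
Let $\calA$ be the nonempty compact set of limit points of these matrices as $t\to\infty$.
Applied to a weighted maximum norm, \cite[Cor.~1]{YL} states that
\begin{equation}\label{eq:YL}
h(f,t_0,K)\le n\max\Bigl\{\max_{M\in\calA}\max_i\frac{(Mw)_i}{w_i},\,0\Bigr\}
\end{equation}
for every vector $w\in\R^m$ with positive entries.

\subsection{Tests with finitely many points}
For $k\ge1$, define the \emph{$k$-point abscissa}
\[
\alpha_k:=\max_{M_1,\dots,M_k\in\calA}\alpha(M_1\vee\dots\vee M_k).
\]
Then $\alpha_1\le\alpha_2\le\dots\le\alpha_{m^2}=\alpha(\hat A)$, where $\hat A$ is the entrywise maximum of $\calA$.
In this notation, \cite[Th.~2]{YL} reads $h(f,t_0,K)\le n\max\{\alpha_{m^2},0\}$.

For a time-invariant system, the \emph{local graph} $\calG(v)$ has vertices $1,\dots,m$ and an arc $j\to i$ whenever $j\ne i$ and $a_{ij}(v)\ne0$.

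\begin{dfn}
A time-invariant system is a \emph{$k$-point cascade} on $S\subset\R^n$ if $a_{ii}(v)<0$ for all $i$ and all $v\in S$, and $\calG(v^1)\cup\dots\cup\calG(v^k)$ has no cycle for all $v^1,\dots,v^k\in S$.
\end{dfn}

In a $k$-point cascade, any $k$ interconnection matrices become triangular after a common reordering of the subsystems.
If $K$ is forward invariant, then $\calA\subset A(\co(K))$.
Hence a $k$-point cascade on $\co(K)$ satisfies
\begin{equation}\label{eq:casc}
\alpha_k\le\max_i\max_{v\in\co(K)}a_{ii}(v)<0.
\end{equation}

\section{Entropy of general interconnections}\label{sec:gen}
The following bound is a short consequence of \eqref{eq:YL}.
Its proof uses the known row-exchange argument for families of nonnegative matrices with independent rows; see, e.g., \cite{BN}.

\begin{prop}\label{prop:m}
Under the assumptions of Section~\ref{sec:pre}, the entropy of \eqref{eq:sys} satisfies
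\begin{equation}\label{eq:m}
h(f,t_0,K)\le n\max\{\alpha_m,\,0\}.
\end{equation}
\end{prop}

If the couplings can be switched externally, it is easy to see that all $m$ points are needed.

\begin{eg}\label{eg:switch}
Let $m\ge2$, $\lambda>e$, and
\[
\dot x_i=-x_i+\lambda b_i(t)\,x_{i-1},\qquad i\in\Z_m,
\]
where $b_i$ is the indicator function of $[i,i+1)+m\Z$.
One coupling is present at a time, so $\alpha_{m-1}=-1$.
Nonnegative solutions satisfy $x_j(j+1)\ge\lambda e^{-1}x_{j-1}(j)$ for integers $j$.
A segment of initial states is therefore stretched at rate at least $\log\lambda-1$, and the entropy is positive.
\end{eg}

A time-invariant system has no external clock.
If its solutions are bounded, it must generate the switching from subsystems that are all contracting.
It must also pass the test at every convex combination of the states it visits.
Our first main result, proved in Section~\ref{ssec:ring-pf}, shows that these constraints do not save even one point.

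\begin{thm}\label{thm:gen}
Let $m\ge2$, let $n_1,\dots,n_m\ge2$ with $n\ge5$, and use Euclidean norms on the subsystems.
There are a $C^\infty$ time-invariant system \eqref{eq:sys} and a forward-invariant initial set $K$ such that:
\begin{enumerate}[(a),nosep]
\item $a_{ii}(v)\le-1/2$ for all $i$ and $v$;
\item $\calG(v)$ has at most one arc for each $v\in\co(K)$, and the system is an $(m-1)$-point cascade on $\co(K)$;
\item $h(f,K)>0$.
\end{enumerate}
In particular, $\alpha_{m-1}\le-1/2$, so $\alpha_m$ cannot be replaced by $\alpha_{m-1}$ in \eqref{eq:m}.
\end{thm}

\begin{rmk}
The set $K$ that we construct is not convex.
It is the union of a compact invariant set of positive entropy and a neighborhood of a stable equilibrium.
The test is passed on the convex hull of this union, which contains every set on which the bounds of \cite[Cor.~1, Th.~2]{YL} are evaluated.
\end{rmk}

\section{Scalar subsystems with additive inputs}\label{sec:scalar}
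We now consider time-invariant systems of the form
\begin{equation}\label{eq:add}
\dot x_i=g_i(x_i)+u_i(x),\qquad x_i\in\R,\quad i\in\{1,\dots,m\},
\end{equation}
where $g_i$ and $u_i$ are $C^1$ and $u_i$ does not depend on $x_i$.
The input $u_i$ may depend on the other states in any way.
For this class, the cascade test needs only half as many points.
Part~(a) below is proved in Section~\ref{ssec:half-pf}, and part~(b) in Section~\ref{ssec:ring-pf}.

\begin{thm}\label{thm:half}
\begin{enumerate}[(a)]
\item Let $K$ be a forward-invariant initial set for \eqref{eq:add}.
If \eqref{eq:add} is an $\lceil m/2\rceil$-point cascade on $\co(K)$, then every solution starting in $K$ converges to an equilibrium, and $h(f,K)=0$.
\item For every $m\ge5$, there are a $C^\infty$ system \eqref{eq:add} with $g_i(x_i)=-x_i$ and a forward-invariant initial set $K$ such that the system is an $(\lceil m/2\rceil-1)$-point cascade on $\co(K)$ and $h(f,K)>0$.
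\end{enumerate}
\end{thm}

For $m=3$ and $m=4$, the number $\lceil m/2\rceil$ is also optimal for convergence; see Remark~\ref{rmk:three}.
The next example shows that the hypothesis of part~(a) does not imply contraction in any norm.

\begin{eg}\label{eg:two}
Let $m\ge3$ and $\dot x_i=-x_i+\psi_i(x_{i-1})$ for $i\in\Z_m$.
Here $\psi_i$ rises smoothly from $0$ to $1$ on a closed subinterval of $(0,1)$ and is constant on either side, and these $m$ subintervals are disjoint.
Let $K$ be the union of two small cubes centered at the equilibria $(0,\dots,0)$ and $(1,\dots,1)$.
The coordinates of any $v\in\co(K)$ are nearly equal, so $\calG(v)$ has at most one arc.
The system is thus an $(m-1)$-point cascade on $\co(K)$ with two stable equilibria in $K$.
On convex hulls, ruling out multiple equilibria therefore takes $m$ points, while ruling out oscillations takes $\lceil m/2\rceil$.
\end{eg}

\section{Tests on product sets}\label{sec:prod}
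In applications, reachable sets are often enclosed in a box, or the Jacobian is bounded on the whole space.
Couplings that involve disjoint groups of subsystems can then be made present at a single point.
This changes the order of growth of the number of points.
The two parts of the next theorem are proved in Sections~\ref{ssec:prod-pf} and~\ref{ssec:clock-pf}.

\begin{thm}\label{thm:prod}
\begin{enumerate}[(a)]
\item There is an absolute constant $c$ with the following property.
Let \eqref{eq:sys} be time-invariant, with $m\ge3$ subsystems of any dimensions.
Let $K$ be a forward-invariant initial set contained in $S=S_1\times\dots\times S_m$, where each $S_i\subset\R^{n_i}$ is compact and convex.
If the system is a $k$-point cascade on $S$ for some
\[
k\ge c\sqrt{m\log m\log\log m},
\]
then every solution starting in $K$ converges to an equilibrium, and $h(f,K)=0$.
\item For every $k\ge1$ and all sufficiently large $m$, there is a $C^\infty$ system \eqref{eq:add}, with $g_i(x_i)=-x_i$ and bounded $u_i$, that is a $k$-point cascade on all of $\R^m$ and has $h(f,K)\ge\log2$ for a forward-invariant cube $K$.
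\end{enumerate}
\end{thm}

Part~(b) is a strong failure of the Markus--Yamabe property.
Any $k$ Jacobians of the system, taken anywhere in $\R^m$, are triangular with diagonal entries $-1$ after a common permutation of the coordinates.
In particular, they have a common diagonal quadratic Lyapunov function, and all their convex combinations are Hurwitz.

\section{Proofs of main results}\label{sec:proof}
We first prove Proposition~\ref{prop:m} and the two convergence results.
We then give the two constructions.
The convergence results imply zero entropy as follows.
If $K$ is forward invariant, then $h(f,K)$ is the entropy of the time-one map on $K$.
If all solutions in $K$ converge, Poincar\'e recurrence shows that every invariant measure is carried by equilibria.
The variational principle \cite{Walters} then gives $h(f,K)=0$.

\subsection{Proof of Proposition~\ref{prop:m}}
Let $\calR$ be the compact set of matrices whose $i$-th row is, for each $i$, the $i$-th row of some member of $\calA$.
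Each $B\in\calR$ is Metzler and is bounded above by the entrywise maximum of $m$ members of $\calA$.
Hence $\alpha(B)\le\alpha_m$.

Let $\one$ be the matrix of ones and $\delta>0$.
Choose $B\in\calR$ to maximize $\alpha(B+\delta\one)$, call the maximum $\lambda_\delta$, and let $w$ be a positive Perron vector of $B+\delta\one$.
Suppose that $((M+\delta\one)w)_i>\lambda_\delta w_i$ for some $M\in\calA$ and some $i$.
Replacing the $i$-th row of $B$ by that of $M$ gives $B'\in\calR$ with $(B'+\delta\one)w\ge\lambda_\delta w$, strictly in row $i$.
Multiplying by a positive left Perron vector of $B'+\delta\one$ yields $\alpha(B'+\delta\one)>\lambda_\delta$, a contradiction.

Thus $Mw\le\lambda_\delta w$ for all $M\in\calA$, and \eqref{eq:YL} gives $h(f,t_0,K)\le n\max\{\lambda_\delta,0\}$.
As $\delta\searrow0$, compactness gives $\lambda_\delta\to\max_{B\in\calR}\alpha(B)\le\alpha_m$.\qed

\subsection{Proof of Theorem~\ref{thm:half}(a)}\label{ssec:half-pf}
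We use the case of degree two of the Caccetta--H\"aggkvist conjecture, which its authors proved.
We state it with the arcs reversed.

\begin{lem}[\cite{CH}]\label{lem:CH}
If every vertex of a digraph on $N$ vertices has at least two in-neighbors other than itself, then the digraph has a cycle of length at most $\lceil N/2\rceil$.
\end{lem}

Let $x(t)$ be a solution in $K$, let $\Omega$ be its $\omega$-limit set, and let $C:=\co(\Omega)\subset\co(K)$.
Let $V$ be the set of indices $i$ for which $x_i(t)$ does not converge, and suppose that $V\ne\emptyset$.
The coordinates outside $V$ are constant on $C$.
For $i\in V$, the $i$-th coordinate maps $C$ onto the nondegenerate interval $I_i:=[\liminf x_i(t),\limsup x_i(t)]$.

\emph{Step 1: For every $i\in V$ and every nonempty open interval $J\subset I_i$, there are $v\in C$ and $l\in V\setminus\{i\}$ such that $v_i\in J$ and $l\to i$ is an arc of $\calG(v)$.}

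Otherwise, $u_i$ equals a constant $\bar u$ on the convex set $\{v\in C:v_i\in J\}$.
Fix $z\in J$.
There are arbitrarily late times at which $x_i=z$ and $\dot x_i\ge0$, and arbitrarily late times at which $x_i=z$ and $\dot x_i\le0$.
Passing to limits in $\Omega$ gives $g_i(z)+\bar u\ge0\ge g_i(z)+\bar u$.
Hence $g_i$ is constant on $J$, which contradicts $a_{ii}=g_i'<0$ on $C$.

Now define a digraph $\calD$ on $V$.
It has an arc from $l$ to $j$ if, for some $v\in C$, the single graph $\calG(v)$ contains a path of positive length from $l$ to $j$.
It has no loops, because each $\calG(v)$ is acyclic.

\emph{Step 2: Every $j\in V$ has at least two in-neighbors in $\calD$.}

By Step 1, there is $i\in V\setminus\{j\}$ such that $\partial u_j/\partial x_i$ does not vanish identically on $C$.
If there are two such indices, we are done.
Suppose that $i$ is the only one.
Then, for $v,v'\in C$,
\[
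u_j(v')-u_j(v)=(v_i'-v_i)\int_0^1\frac{\partial u_j}{\partial x_i}\bigl(v+s(v'-v)\bigr)\,ds.
\]
Thus $u_j(v)=\psi(v_i)$ on $C$ for some function $\psi$ on $I_i$.
Restricting to a segment of $C$ that projects onto $I_i$ shows that $\psi$ is $C^1$.
Differentiating at any $v\in C$ along a segment on which the $i$-th coordinate varies gives
\[
\frac{\partial u_j}{\partial x_i}(v)=\psi'(v_i)\qquad\forall v\in C.
\]
Consequently, $\psi'$ has no zero on some nonempty open interval $J\subset I_i$, and $i\to j$ is an arc of $\calG(v)$ for \emph{every} $v\in C$ with $v_i\in J$.
Apply Step 1 to $i$ and $J$.
It gives a point $v\in C$ such that $\calG(v)$ contains $l\to i\to j$ for some $l\in V\setminus\{i\}$.
So $i$ and $l$ are distinct in-neighbors of $j$ in $\calD$.

\emph{Step 3.}
By Lemma~\ref{lem:CH}, $\calD$ has a cycle of length at most $\lceil m/2\rceil$.
Choose one point of $C$ for each of its arcs.
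The union of the local graphs at these points contains a closed walk, and hence a cycle.
This contradicts the hypothesis.
Therefore $V=\emptyset$, and $x(t)$ converges, necessarily to an equilibrium.\qed

\subsection{Proof of Theorem~\ref{thm:prod}(a)}\label{ssec:prod-pf}
Seymour \cite{Seymour} proved that the cycles of a digraph can all be met by $O(\tau^*\log\tau^*\log\log\tau^*)$ vertices, where $\tau^*$ is the largest value of a fractional packing of cycles with unit vertex capacities.
If there are at most $m$ vertices and the shortest cycle has length $\ell$, then $\tau^*\le m/\ell$.
This gives the following.

\begin{lem}[\cite{Seymour}]\label{lem:Seymour}
There is an absolute constant $c_0$ such that, for $m\ge3$, every digraph with at most $m$ vertices and shortest cycle length $\ell<\infty$ has a set $X$ of vertices that meets every cycle and satisfies $\ell\,|X|\le c_0\,m\log m\log\log m$.
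\end{lem}

Let $x(t)$ be a solution in $K$ with $\omega$-limit set $\Omega$.
Suppose that the set $V$ of subsystems whose states do not converge is nonempty.
Let $C\subset S$ be the product set obtained by fixing each $x_l$ with $l\notin V$ at its limit, so that $\Omega\subset C$.
Let $\calG$ be the union of the graphs $\calG(v)$ over $v\in C$, restricted to $V$.
Let $N[i]$ consist of $i$ and its in-neighbors in $\calG$.

On $C$, the function $f_i$ depends only on the states indexed by $N[i]$.
The same holds for its Jacobian blocks with respect to those states, since each $S_l$ is convex with nonempty interior.
As $C$ is a product, we obtain:
\begin{quote}
$(*)$ If arcs of $\calG$ end at distinct vertices $i$ whose sets $N[i]$ are pairwise disjoint, then all these arcs belong to $\calG(v)$ for a single $v\in C$.
\end{quote}

Every $i\in V$ has an in-neighbor in $\calG$.
Otherwise, $x_i$ obeys on $\Omega$ an autonomous equation whose Jacobian has matrix measure at most some $-\beta<0$ on the convex set $S_i$.
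Since $\Omega$ is invariant, the diameter $D$ of its projection to $S_i$ then satisfies $D\le e^{-\beta}D$.
So $D=0$, contrary to $i\in V$.

Thus $\calG$ has a cycle.
Let $\ell$ and $X$ be as in Lemma~\ref{lem:Seymour}.
A shortest cycle lies in the union of $\ell$ local graphs.
We show that some cycle lies in the union of at most $4|X|$ local graphs.

Order $V\setminus X$ linearly so that all arcs within it go upward.
For $i\in V$, let $\pi(i)$ be an in-neighbor of $i$ in $X$ if there is one, and the lowest in-neighbor of $i$ otherwise.
Iterating $\pi$ leads to a cycle $Z$ whose arcs are of the form $\pi(i)\to i$.
Let $r$ be the number of its vertices in $X$, so that $1\le r\le|X|$.

At most $2r$ arcs of $Z$ have an end in $X$, and we use one point for each.
The other arcs form at most $r$ paths $i_0\to i_1\to i_2\to\cdots$ in $V\setminus X$.
For $s\ge1$, the vertex $i_s$ has no in-neighbor in $X$, and $i_{s-1}$ is its lowest in-neighbor.
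Hence $N[i_s]$ lies in the order interval $[i_{s-1},i_s]$.
These intervals are disjoint for odd $s$, and also for even $s$.
By $(*)$, two points cover each path.
So $4r$ points cover $Z$.

The number of points needed to cover some cycle is therefore at most
\[
\min\{\ell,4|X|\}\le2\sqrt{\ell\,|X|}\le2\sqrt{c_0\,m\log m\log\log m}.
\]
With $c:=2\sqrt{c_0}$, this contradicts the hypothesis.\qed

\subsection{A ring with separated couplings}\label{ssec:ring}
Both constructions reduce the dynamics to a recurrence that is solved by the following lemma.
Making one term dominate a recurrence in order to obtain symbolic dynamics is the idea of the anti-integrable limit \cite{AA}.

\begin{lem}\label{lem:miranda}
Let $J_0,J_1$ be disjoint nondegenerate compact intervals, and let $E(p_{-d},\dots,p_0,p_1)$ be continuous on $(J_0\cup J_1)^{d+2}$.
Suppose that, for each $\sigma\in\{0,1\}$, $E$ is positive whenever $p_0$ is one endpoint of $J_\sigma$ and negative whenever $p_0$ is the other.
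Then for every word $(\sigma_1,\dots,\sigma_L)\in\{0,1\}^L$, there is an $L$-periodic sequence $(p_j)_{j\in\Z}$ with $p_j\in J_{\sigma_j}$ for $1\le j\le L$ and $E(p_{j-d},\dots,p_{j+1})=0$ for all $j$.
\end{lem}

\begin{proof}
Regard the $L$ equations as equations on the box $J_{\sigma_1}\times\dots\times J_{\sigma_L}$.
The $j$-th one has opposite signs on the two faces where $p_j$ is an endpoint.
The Poincar\'e--Miranda theorem \cite{Kulpa} gives a common zero.
\end{proof}

Theorems~\ref{thm:gen} and~\ref{thm:half}(b) both follow from the next result.
Rings with nonmonotone couplings are known to admit complicated dynamics \cite{Gedeon}.
The point here is the control over the convex hull.

\begin{prop}\label{prop:ring}
For every $n\ge5$, there is a compactly supported $C^\infty$ function $\Phi$, vanishing on $(-\infty,1]$, such that the ring
\begin{equation}\label{eq:ring}
\dot x_i=-x_i+\Phi(x_{i-1}),\qquad i\in\Z_n,
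\end{equation}
has a forward-invariant initial set $K$ with $h(f,K)>0$ and the following property: if $v\in\co(K)$, $i\ne j$, and $v_i,v_j\ge1$, then $j=i\pm1$.
\end{prop}

In the solutions that we construct, each coordinate is a sawtooth.
When one coordinate falls through the threshold, it lifts the next one almost instantly.
The height of the lift depends sensitively on the height of the previous one.

\begin{proof}
Let $\eta:=1/(8n^2)$ and $I:=[1-\eta,1+\eta]$.
Choose disjoint nondegenerate compact intervals $J_0,J_1\subset I$.
Choose a smooth function $P$ supported in $(1/2,3/2)$ with $|P|\le(n+1)\eta$, equal to $-(n+1)\eta$ at the left endpoints of $J_0,J_1$ and to $(n+1)\eta$ at their right endpoints.
Let $\chi$ be smooth, positive on $(0,1)$, and zero elsewhere, with $\int\chi=1$.
For small $\delta>0$, put
\[
\kappa(z):=\frac n\delta\,\chi\Bigl(\frac z\delta\Bigr),\qquad F:=\kappa+P',
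\]
and consider
\begin{equation}\label{eq:ring2}
\dot x_i=-1-\delta x_i+F(x_{i-1}),\qquad i\in\Z_n.
\end{equation}
The new state $1+\delta x_i$ and the new time $\delta t$ turn \eqref{eq:ring2} into \eqref{eq:ring}, with $\Phi(z)=F((z-1)/\delta)$.
It therefore suffices to treat \eqref{eq:ring2}, with threshold $0$ in place of $1$.
Below, $o(1)$ refers to $\delta\searrow0$ and is uniform in all parameters taken from $I$.

\emph{Step 1: One pulse.}
The unforced solution that vanishes at time zero is $\phi(s):=(e^{-\delta s}-1)/\delta$.
It equals $-s+o(1)$ on bounded intervals.
For $p\in I$, let $y_p$ be the solution on $[-p-\delta,0]$ of
\begin{equation}\label{eq:pulse}
\dot y=-1-\delta y+\kappa(\phi(s+p)),\qquad y(0)=0.
\end{equation}
Then $y_p=\phi$ on $[-p,0]$, and $y_p\le\phi$ throughout because $\kappa\ge0$.
The response of the next coordinate to this pulse is
\[
R_p(s):=\int_{-p-\delta}^{s}e^{\delta(s'-s)}F(y_p(s'))\,ds',\qquad -p-\delta\le s\le0,
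\]
and we set $R_p(s):=0$ for $s<-p-\delta$.
We prove in Appendix~\ref{apx:pulse} that
\begin{equation}\label{eq:resp}
\sup_{s\le-\delta}|R_p(s)|\le2(n+1)\eta+o(1),\qquad R_p(0)=n+P(p)+o(1).
\end{equation}

\emph{Step 2: Trains of pulses.}
Consider the recurrence
\begin{equation}\label{eq:rec}
\phi(p_{j-n+1}+\dots+p_{j-1})+R_{p_{j-1}}(0)-\phi(-p_j)=0,\qquad j\in\Z.
\end{equation}
Its left side is continuous and, by \eqref{eq:resp}, equals
\[
P(p_{j-1})-\sum_{l=j-n+1}^{j}(p_l-1)+o(1).
\]
The sum has absolute value at most $n\eta$.
For small $\delta$, Lemma~\ref{lem:miranda} thus applies with $p_{j-1}$ as the distinguished variable.
Every binary word is realized by a periodic solution of \eqref{eq:rec} in $J_0\cup J_1$.

Given such a solution, define times by $t_0:=0$ and $t_j-t_{j-1}=p_j$.
Let $w_j(t):=F(y_{p_j}(t-t_j))$ on $[t_{j-1}-\delta,t_j]$, and $w_j(t):=0$ elsewhere.
Reading the index of $x_j$ modulo $n$, define $x_j$ on $[t_{j-n},t_j]$ by
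\[
\dot x_j=-1-\delta x_j+w_{j-1}(t),\qquad x_j(t_{j-n})=0.
\]
By variation of constants,
\begin{equation}\label{eq:xj}
x_j(t)=\phi(t-t_{j-n})+R_{p_{j-1}}(t-t_{j-1}),\qquad t_{j-n}\le t\le t_{j-1}.
\end{equation}
Equation \eqref{eq:rec} says that $x_j(t_{j-1})=\phi(-p_j)$.
The forcing vanishes afterwards, so $x_j(t_j)=0$, and the pieces join continuously.

We check that the resulting function solves \eqref{eq:ring2}.
On $[t_{j-1}-\delta,t_j]$, we have $w_{j-1}(t)=\kappa(\phi(t-t_{j-1}))$, since $\phi\le2\delta<1/2$ on $[-\delta,\infty)$.
Comparing with \eqref{eq:pulse} gives $x_j(t)=y_{p_j}(t-t_j)$ on this interval.
On $[t_{j-n},t_{j-2}-\delta]$, we have $x_j(t)=\phi(t-t_{j-n})\le0$.
On $[t_{j-2}-\delta,t_{j-1}-\delta]$, \eqref{eq:resp} and \eqref{eq:xj} give
\[
x_j(t)\le-(n-2)(1-\eta)+2(n+1)\eta+o(1)<0.
\]
Since $F$ vanishes on $(-\infty,0]$, it follows that $F(x_j)=w_j$ on $[t_{j-n},t_j]$.
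On $[t_j,t_{j+1}]$, we have $F(x_j)=w_{j+n}=0=w_j$.
Hence the forcing of $x_{j+1}$ equals $F(x_j)$ on all of $[t_{j+1-n},t_{j+1}]$, as required.
We call these solutions of \eqref{eq:ring2} \emph{pulse trains}.
For fixed $\delta$, they are uniformly bounded.

\emph{Step 3: The convex hull.}
Every time $t$ lies in some interval $[t_{l-1}-\delta,t_l-\delta]$.
We claim that on this interval, for small $\delta$,
\begin{equation}\label{eq:env}
x_{l-r}(t)\le1-r+4n\eta,\qquad r\in\{0,\dots,n-1\}.
\end{equation}
For $r=0$, this follows from $y_{p_l}\le\phi$.
For $r=1$ and $t\le t_{l-1}$, it follows from $x_{l-1}(t)=\phi(t-t_{l-1})=o(1)$.
In the remaining cases, use \eqref{eq:xj} with $j=l-r+n$.
Since $t_{j-n}\le t\le t_{j-1}-\delta$, \eqref{eq:resp} gives
\[
x_{l-r}(t)\le-(r-1)(1-\eta)+2(n+1)\eta+o(1)\le1-r+3n\eta+o(1).
\]

Now let $j=i+d$ with $2\le d\le n-2$.
Let $r,r'\in\{0,\dots,n-1\}$ be the residues of $l-i$ and $l-j$.
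Either $r=r'+d$ or $r'=r+n-d$, so
\[
(n-d)r+dr'\ge d(n-d)\ge2(n-2)\ge n+1.
\]
Together with \eqref{eq:env}, this yields
\begin{equation}\label{eq:lin}
(n-d)\,x_i+d\,x_j\le n-(n+1)+4n^2\eta=-\tfrac12
\end{equation}
along every pulse train.

Let $K$ be the union of the closure of the set of all states visited by pulse trains and the cube $\{x:|x_i+1/\delta|\le1\ \forall i\}$.
For small $\delta$, the functions $F(x_i)$ vanish on this cube, so it is forward invariant, and it satisfies \eqref{eq:lin}.
Thus $K$ is a forward-invariant initial set.
The inequalities \eqref{eq:lin} are linear, so they hold on $\co(K)$.
They prevent two nonadjacent coordinates from both being nonnegative.

\emph{Step 4: Entropy.}
Fix $\delta$ small enough for the preceding steps, and let $0<\varepsilon<\dist(J_0,J_1)/4$.
Every pulse train satisfies $x_j(t_j+s)=\phi(s)$ for $|s|\le1/4$, and $|\phi(s)|\ge|s|/2$ there.
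Suppose that two pulse trains $x,x'$ satisfy $|x-x'|_\infty<\varepsilon$ on $[0,2L]$.

We show by induction that $|t_j-t_j'|\le2\varepsilon$ for $0\le j\le L$.
If this holds for $j-1$, then $|t_j-t_j'|\le2\varepsilon+2\eta\le1/4$.
Since $t_j\le2L$ and $x_j(t_j)=0$,
\[
\tfrac12|t_j-t_j'|\le|\phi(t_j-t_j')|=|x_j'(t_j)-x_j(t_j)|<\varepsilon.
\]
It follows that $|p_j-p_j'|\le4\varepsilon$ for $1\le j\le L$, so the two trains have the same first $L$ symbols.
Hence $N(\varepsilon/2,2L)\ge2^L$ for all $L$, and the entropy of \eqref{eq:ring2} is at least $(\log2)/2$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:gen} and~\ref{thm:half}(b)}\label{ssec:ring-pf}
In the ring \eqref{eq:ring}, the coupling from $x_i$ to $x_{i+1}$ is present only where $x_i>1$.

\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
Apply Proposition~\ref{prop:ring} with $n=m$.
Among any three indices in $\Z_m$, two are nonadjacent.
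So $\calG(v)$ has at most two arcs for $v\in\co(K)$.
The union of $\lceil m/2\rceil-1$ local graphs then has fewer than $m$ arcs, and it misses an arc of the only possible cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply Proposition~\ref{prop:ring} with $n=n_1+\dots+n_m$, and cut the ring into consecutive blocks of lengths $n_1,\dots,n_m$.
The couplings between blocks form a cycle of length $m$.
Each of them starts at the last coordinate of a block.
These coordinates are pairwise nonadjacent, because all $n_i\ge2$.
Hence at most one coupling between blocks is present at each point of $\co(K)$, and any $m-1$ points miss an arc of the cycle.

Finally, multiply the $r$-th coordinate of each block by $\theta^r$, where $0<\theta\le1/(2\max|\Phi'|)$.
This linear change of variables preserves entropy, convex hulls, and local graphs.
Each diagonal Jacobian block becomes $-I$ plus a subdiagonal matrix with entries of absolute value at most $1/2$.
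Its Euclidean matrix measure is thus at most $-1/2$.
The last assertion of the theorem follows from \eqref{eq:casc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prod}(b)}\label{ssec:clock-pf}
On the whole space, the ring \eqref{eq:ring} fails the test at a single point, because its couplings depend on different variables.
To keep any two subsystems from being driven at the same point, we let them read a common variable.
The next lemma shows that this can be done without creating short cycles.

\begin{lem}[{\cite[Th.~4.3]{AHLNVW}}, based on \cite{Haight}]\label{lem:Haight}
For every $k\ge1$, there is a finite digraph with no cycle of length at most $k$ in which every two vertices, distinct or not, have a common in-neighbor.
\end{lem}

Let $\calH$ be such a digraph.
Label its vertices by $\Z_q$, and let $N(i)$ be the set of in-neighbors of $i$.
The digraph has no loops, and it has a cycle, so $q\ge k+1$.

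\emph{Step 1: A clock.}
Let $\chi(s):=\exp\bigl(-1/((s-\frac14)(\frac34-s))\bigr)$ on $(\frac14,\frac34)$, and $\chi(s):=0$ elsewhere.
All positive powers of $\chi$ are smooth.
Let $b(t):=\sum_{r\in\Z}\chi(t-rq)$, and let $\zeta$ be the $q$-periodic solution of $\dot\zeta=-\zeta+b$.

On $[1,q]$, the function $\zeta$ is a positive multiple of $e^{-t}$.
The intervals $W_d:=\zeta([d,d+1])$, $1\le d\le q-1$, therefore have disjoint interiors.
Define $\psi_d(\zeta(d+s)):=\chi(s)$ for $s\in[0,1]$, and $\psi_d:=0$ outside $W_d$.
Then $\psi_d$ is supported in the interior of $W_d$.
Reading the index of $\psi$ modulo $q$, put
\[
\Psi_i(x):=\prod_{l\in N(i)}\psi_{i-l}(x_l)^{1/|N(i)|},\qquad x\in\R^q.
\]
These functions are smooth and bounded, and $\Psi_i$ does not depend on $x_i$.
If $i\ne j$ and $l\in N(i)\cap N(j)$, then $\psi_{i-l}$ and $\psi_{j-l}$ have disjoint supports.
Hence the supports of the functions $\Psi_i$ are pairwise disjoint.

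Let $x_l(t):=\zeta(t-l)$.
For $t=i+s$ with $s\in[0,1]$, each factor of $\Psi_i(x(t))$ equals $\chi(s)^{1/|N(i)|}$, so $\Psi_i(x(t))=\chi(s)$.
For $t\in[j,j+1]$ with $j\not\equiv i$, a common in-neighbor $l$ of $i$ and $j$ has $x_l(t)\in W_{j-l}$, so $\Psi_i(x(t))=0$.
Therefore $\Psi_i(x(t))=b(t-i)$, and $x(t)$ is a nonconstant periodic solution of
\begin{equation}\label{eq:clock}
\dot x_i=-x_i+\Psi_i(x),\qquad i\in\Z_q.
\end{equation}

\emph{Step 2: A ring driven by the clock.}
Choose a compactly supported smooth function $\gamma$ that agrees on $[-1,1]$ with the even quadratic polynomial for which
\[
\int_0^1e^{s-1}\chi(s)\,\gamma(pe^{-s})\,ds=8p^2-4\qquad\forall p\in[-1,1].
\]
Append to \eqref{eq:clock} the equations
\begin{equation}\label{eq:signal}
\dot y_i=-y_i+\Psi_i(x)\,\gamma(y_{i-1}),\qquad i\in\Z_q.
\end{equation}
The result is a system of the form \eqref{eq:add} with $2q$ subsystems and bounded inputs.

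At any point of $\R^{2q}$, all arcs of the local graph end at $x_i$ or $y_i$ for a single $i$.
There is no arc from a $y$-variable to an $x$-variable.
A cycle in the union of $k$ local graphs would thus consist only of $x$-variables or only of $y$-variables, and would have at most $k$ vertices.
But the cycles of $\calH$ are longer than $k$, and the only cycle among the $y$-variables has length $q>k$.
So the system is a $k$-point cascade on $\R^{2q}$.

\emph{Step 3: Entropy.}
Let $J_0:=[-1,-\frac12]$ and $J_1:=[\frac12,1]$, and consider
\begin{equation}\label{eq:rec2}
8p_j^2-4+e^{-q}p_{j+1-q}-p_{j+1}=0,\qquad j\in\Z.
\end{equation}
For arguments in $J_0\cup J_1$, the left side is negative if $|p_j|=\frac12$ and positive if $|p_j|=1$.
By Lemma~\ref{lem:miranda}, every binary word is realized by a periodic solution.

Given such a solution, define $y_j$ on $[j+1-q,j+1]$, with its index read modulo $q$, by
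\[
\dot y_j=-y_j+\chi(t-j)\,\gamma(p_je^{-(t-j)}),\qquad y_j(j+1-q)=p_{j+1-q}.
\]
By \eqref{eq:rec2}, $y_j(j+1)=p_{j+1}$, so the pieces join continuously.
Moreover, $y_{j-1}(t)=p_je^{-(t-j)}$ on $[j,j+1]$.
Hence $y(t)$ solves \eqref{eq:signal} along the periodic solution of Step 1.

Let $K$ be a cube centered at the origin whose half-width exceeds the bounds on all inputs.
It is forward invariant and contains every solution that is bounded on $\R$.
Since $y_{j-1}(j)=p_j$, two solutions that realize different words of length $L$ are at least $1$ apart at some time in $[1,L]$.
Thus $h(f,K)\ge\log2$.
For $m>2q$, append uncoupled subsystems $\dot z=-z$.\qed

\begin{rmk}\label{rmk:three}
For $k=1$, one may take for $\calH$ the complete digraph on three vertices, without loops.
Then \eqref{eq:clock} is a one-point cascade on $\R^3$ with a nonconstant periodic solution.
This shows that the number $\lceil m/2\rceil$ in Theorem~\ref{thm:half}(a) is optimal for convergence when $m=3$ and, after appending one subsystem, when $m=4$.
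\end{rmk}

\section{Conclusion}\label{sec:end}
We studied how many points must be combined to bound the entropy of an interconnection of $m$ subsystems.
For the spectral bound on convex hulls, the answer is $m$.
For time-invariant systems on forward-invariant initial sets, the least $k$ for which every $k$-point cascade has zero entropy is:
\begin{itemize}
\item $m$, on convex hulls, if $m\ge2$, all $n_i\ge2$, $n\ge5$, and the norms are Euclidean;
\item $\lceil m/2\rceil$, on convex hulls, for $m\ge5$ scalar subsystems with additive inputs;
\item unbounded in $m$, but $O(\sqrt{m\log m\log\log m})$, on products of convex sets.
\end{itemize}

Three questions remain open.
We have not determined the order of growth on product sets.
We do not know whether Theorem~\ref{thm:half}(a) holds for scalar subsystems whose inputs are not additive.
Nor do we know whether Theorems~\ref{thm:half}(a) and~\ref{thm:prod}(a) remain true when the cascade test is weakened to negativity of the $k$-point abscissa on the same sets.

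\appendix
\section{Proof of the pulse estimates}\label{apx:pulse}
We prove \eqref{eq:resp}.
Let $\rho(r):=\int_0^r\chi$, which is a homeomorphism of $[0,1]$.
Since $\phi(-\delta r)/\delta\to r$ uniformly on $[0,1]$,
\begin{equation}\label{eq:kick}
\int_{-\delta r}^0\kappa(\phi(s))\,ds=n\int_0^r\chi\bigl(\phi(-\delta r')/\delta\bigr)\,dr'=n\rho(r)+o(1),\qquad r\in[0,1].
\end{equation}
Solving \eqref{eq:pulse} backward from $s=0$ gives
\[
y_p(s)=\phi(s)-\int_s^0e^{\delta(s'-s)}\kappa(\phi(s'+p))\,ds'.
\]
Hence, uniformly in $r\in[0,1]$ and $p\in I$,
\begin{equation}\label{eq:rise}
y_p(-p-\delta r)=p-n\rho(r)+o(1).
\end{equation}
The weight $e^{\delta(s'-s)}$ in the definition of $R_p$ is $1+o(1)$.
We split the integral into three parts.

On $[-p-\delta,-p]$, the term $P'$ contributes at most $\delta\max|P'|$ in absolute value.
The term $\kappa$ contributes at most $n\max\chi$ times the measure of
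\[
\{r\in[0,1]:0<y_p(-p-\delta r)<\delta\}.\]
By \eqref{eq:rise}, $\rho(r)=p/n+o(1)$ on this set.
As $\rho^{-1}$ is uniformly continuous, its measure tends to zero uniformly in $p$.
So this interval, and every subinterval of it, contributes $o(1)$.

On $[-p,-\delta]$, we have $y_p=\phi\ge\delta$, so $F(y_p)=P'(\phi)$.
The contribution up to a time $s\le-\delta$ is
\[
\int_{-p}^sP'(-s')\,ds'+o(1)=P(p)-P(-s)+o(1).
\]
Since $|P|\le(n+1)\eta$, the first estimate in \eqref{eq:resp} follows.
At $s=-\delta$, this contribution is $P(p)+o(1)$.

On $[-\delta,0]$, we have $F(y_p)=\kappa(\phi)$, which contributes $n+o(1)$ by \eqref{eq:kick}.
Adding the three parts gives the second estimate in \eqref{eq:resp}.\qed

\end{document}
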